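# A Short Proof of a Corrected Stability Bound for Graph-Time Convolutional Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that graph-time convolutional autoencoders (GTConvAEs) with normalized integral Lipschitz filters are stable, to first order, under relative perturbations of the spatial graph. As in the original analysis of Sabbaqi, Taormina, Hanjalic, and Isufi, the shift operators and the perturbation are unitarily diagonalizable. The proof consists of one entrywise matrix comparison and one induction, and it removes the factor $\sqrt T$ due to the window length. The published inequality is false in its printed generality, as we show with two-node examples. We recover it exactly as printed for small perturbations when the coupling and the eigenvector misalignment are not too small. We also recover it to first order, for every misalignment, under the additional premises that the published argument uses.

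## 1 Introduction

A model for time series over a network is often deployed on a graph slightly different from the one used for training, so we want to know how far its output can move. For the GTConvAE, the main theorem of [1] bounds this distance under relative perturbations of the spatial graph. Its proof expands the input over product graph eigenvectors, imports a lemma on eigenvector misalignment, estimates two resulting sums separately, and solves four recursions across the encoder and the decoder.

That strategy comes from [2], which treats graph neural networks. It has been carried over to other spatiotemporal models [3, 4], and the bound of [2] remains in use [5]. The work in [6] phrases the argument through Fréchet derivatives and allows pooling, but it still separates the perturbation into a commuting part and a rest. The work in [7] uses a Frobenius norm estimate for filters and allows general operators between layers. That estimate involves the ordinary Lipschitz constant, so it gives neither the integral Lipschitz constant nor the dependence on misalignment sought here.

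We start from the classical Daleckii–Krein formula for the derivative of a matrix function [8, 9], which for polynomials we derive in one line. It shows that, in the graph Fourier basis, the first-order change of a filter is dominated *entry by entry* by a multiple of the perturbation. Once we take moduli, the filter and the time dimension disappear, and only the norm of one $N\times N$ matrix remains. The idea of comparing the perturbation with its diagonal matrix of eigenvalues is due to [2], and here it costs one line. A single induction, using the usual add-and-subtract step [1, 2], then covers all layers.

We make two contributions.

1. We prove a first-order stability bound under the hypotheses of [1], with no auxiliary lemma and no factor $\sqrt T$ (Theorem 1).
2. We relate it to the inequality printed in [1]. That inequality cannot be proved without restrictions, because it fails for four separate reasons. Theorem 1 implies it under the four corresponding premises used in [1]. For small perturbations, with coupling and misalignment not too small, it also implies the printed inequality unchanged (Corollary 1).

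Section 2 recalls the model and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The full proof is in Appendix A.

## 2 Graph-Time Convolutional Autoencoders

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Product Graph Representation

The input is a time series $\mathbf X\in\mathbb R^{N\times T}$, stacked as $\mathbf x_\diamond=\mathrm{vec}(\mathbf X)$. A spatial graph shift operator (GSO) $\mathbf S\in\mathbb R^{N\times N}$ and a temporal GSO $\mathbf S_T\in\mathbb R^{T\times T}$ define the product GSO

$$\mathbf S_\diamond=\sum_{i,j\in\{0,1\}}s_{ij}\,\mathbf S_T^i\otimes\mathbf S^j. \tag{1}$$

A GTConv filter is a matrix $\mathbf H=h(\mathbf S_\diamond)$, where $h$ is a real polynomial.

### 2.2 Encoder and Decoder

We number the $L_e$ encoder layers and the $L_d$ decoder layers consecutively, from $1$ to $L=L_e+L_d$. Starting from $\mathbf x_0^1=\mathbf x_\diamond$, layer $\ell$ computes

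$$\mathbf y_\ell^f=\sum_{g=1}^{F_{\ell-1}}\mathbf H_\ell^{fg}\mathbf x_{\ell-1}^g,\qquad \mathbf x_\ell^f=\sigma(\mathbf P_\ell\mathbf y_\ell^f),\qquad f=1,\dots,F_\ell, \tag{2}$$

where $\sigma$ acts entrywise, $F_0=F_L=1$, and $F_\ell\le F_{max}$. The output is $\Phi(\mathbf x_\diamond,\mathbf S)=\mathbf x_L^1$.

**Downsampling.** In the encoder, the matrix $\mathbf P_\ell$ replaces each block of $r$ consecutive time samples by one sample, so $T\ge r^{L_e}$. *Pure downsampling* keeps the first sample of the block, and *mean downsampling* takes the average.

**Upsampling.** In the decoder, $\mathbf P_\ell$ inserts zeros and therefore preserves norms.

Each layer uses a temporal GSO of the size of its own window. Conditions on a filter refer to the GSO of its layer.

## 3 Stability Analysis

The perturbed spatial GSO is

$$\hat{\mathbf S}=\mathbf S+\mathbf{SE}+\mathbf{ES},\qquad\|\mathbf E\|\le\epsilon, \tag{3}$$

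and a hat marks any quantity computed with $\hat{\mathbf S}$. As in [1], we assume throughout that

$$\mathbf S=\mathbf V\boldsymbol\Lambda\mathbf V^{\mathsf H},\qquad \mathbf S_T=\mathbf V_T\boldsymbol\Lambda_T\mathbf V_T^{\mathsf H},\qquad \mathbf E=\mathbf U\mathbf M\mathbf U^{\mathsf H}, \tag{4}$$

where $\mathbf V,\mathbf V_T,\mathbf U$ are unitary, $\boldsymbol\Lambda=\mathrm{diag}(\lambda_n)$, $\boldsymbol\Lambda_T=\mathrm{diag}(\lambda_{T,t})$, and $\mathbf M$ is diagonal. The *misalignment* is $d=\|\mathbf U-\mathbf V\|$.

### 3.1 Spatiotemporal integral Lipschitz filters

At the $t$-th temporal frequency, the response of a filter is the polynomial

$$p_t(\lambda)=h\big(s_{00}+s_{10}\lambda_{T,t}+(s_{01}+s_{11}\lambda_{T,t})\lambda\big).$$

Its divided difference is $p_t[a,b]=(p_t(a)-p_t(b))/(a-b)$ for $a\neq b$, with $p_t[a,a]=p_t'(a)$.

**Definition 1.** *A filter is integral Lipschitz with constant $C>0$ if*

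$$\big|(\lambda_m+\lambda_n)\,p_t[\lambda_m,\lambda_n]\big|\le 2C\qquad\text{for all }m,n,t. \tag{5}$$

For $\lambda_m\ne\lambda_n$, this is condition (15) of [1] restricted to equal temporal indices. For $\lambda_m=\lambda_n$, it is condition (16) there. Thus we ask no more of the filters than [1] does.

**Definition 2.** *A filter is normalized if $|p_t(\lambda_n)|\le1$ for all $n,t$.*

### 3.2 Stability result

Call $\rho\ge 0$ a *downsampling gain* if $\|\mathbf P_\ell\mathbf y\|_2\le\rho\|\mathbf y\|_2$ for all the encoder signals $\mathbf y=\mathbf y_\ell^f$ and $\mathbf y=\hat{\mathbf y}_\ell^f-\mathbf y_\ell^f$. The value $\rho=1$ is always a gain. For mean downsampling, so is $\rho=r^{-1/2}$, by the Cauchy–Schwarz inequality.

**Theorem 1.** *Let the GTConvAE (2) have normalized filters that are integral Lipschitz with constant $C$, and let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. Assume (3) and (4) with $\epsilon\le1$, and let $\rho$ be a downsampling gain, for instance $\rho=1$. Then*

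$$\|\Phi(\mathbf x_\diamond,\mathbf S)-\Phi(\mathbf x_\diamond,\hat{\mathbf S})\|_2\le 2CLF_{max}^{L-1}\,\rho^{L_e}\,(\gamma\epsilon+R\epsilon^2)\,\|\mathbf x_\diamond\|_2, \tag{6}$$

*where $\gamma=\min\{\sqrt N,\;1+2d\sqrt N\}$. The constant $R>0$ depends only on the nominal model and $C$, and not on $\mathbf E$ or $\mathbf x_\diamond$.*

The condition $\sigma(0)=0$ holds for ReLU and the absolute value, and it is also used in [1, Eq. (50)].

In our notation, the inequality printed in [1, Theorem 1] for pure downsampling is

$$\|\Phi(\mathbf x_\diamond,\mathbf S)-\Phi(\mathbf x_\diamond,\hat{\mathbf S})\|_2\le 2CLF_{max}^{L-1}\,\kappa\,r^{-L_e/2}\big(1+\delta\sqrt{NT}\big)\,\epsilon\,\|\mathbf x_\diamond\|_2. \tag{7}$$

Here $\delta=(d^2+1)^2-1$, and $\kappa=s_{01}+s_{11}\lambda_{T,max}$ is the *coupling*, which we take to be real so that (7) makes sense.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

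*(i) If $\kappa\,\delta\sqrt{T/r^{L_e}}\ge1$, then (7) holds exactly as printed, for every input and every $\epsilon\le\min\{1,\kappa r^{-L_e/2}/R\}$. The condition is met whenever $\kappa\ge1$ and $d\ge0.65$.*

*(ii) If $\kappa\ge1$ and $r^{-1/2}$ is a downsampling gain, then for every $d$, inequality (7) holds up to $\mathcal O(\epsilon^2)\|\mathbf x_\diamond\|_2$ with $\delta$ replaced by $(d+1)^2-1$.*

Part (ii) is the full statement that the argument of [1] supports, because that argument uses each of its four premises:

- It discards the second-order terms after its Eq. (25).
- It asserts the gain $r^{-1/2}$ after its Eq. (45).
- It needs $\kappa\ge1$ to combine its Eqs. (40) and (42) into (43).
- It quotes its Lemma 1 from [2], where the constant is $(d+1)^2-1$.

Part (i) assumes nothing about the signals: the factor $\sqrt T$ that we save pays for the factor $r^{-L_e/2}$. Moreover, every $\mathbf E$ in (4) has an eigendecomposition with $d\ge\sqrt2$. Indeed, the first columns of $\mathbf U$ and $\mathbf V$ satisfy $\|\mathbf u_1-\mathbf v_1\|_2^2+\|\mathbf u_1+\mathbf v_1\|_2^2=4$, and the sign of $\mathbf u_1$ is free.

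## 4 Counterexamples

We now show that none of the four premises can simply be dropped. The proof of Theorem 1 does not use this section.

**Setup.** Take $N=2$, $L_e=L_d=F_{max}=1$, ReLU activations, and pure downsampling with $T=r\ge2$. Set $s_{01}=1$ and the other $s_{ij}$ to zero, so that $\kappa=1$ and $p_t=h$. Use the same $h$ in both layers, and let $\mathbf X=[\mathbf x,\mathbf 0,\dots,\mathbf 0]$ with $\|\mathbf x\|_2=1$. The output consists of the column $\sigma(h(\mathbf S)\sigma(h(\mathbf S)\mathbf x))$ padded with zeros. In each example the filter conditions hold on a whole interval containing the spectra of $\mathbf S$ and $\hat{\mathbf S}$. Write $\mathbf J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

### 4.1 The downsampling factor

Let $\mathbf S=\mathbf J$, $h(\lambda)=\lambda$, and $\mathbf x=(1,0)^\top$. On $[-1,1]$ the filter is normalized with $C=1$. Let $\mathbf E=-\epsilon\mathbf I$ with $0<\epsilon<1/4$, and take $\mathbf U=\mathbf V$.

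Since $\hat{\mathbf S}=(1-2\epsilon)\mathbf S$, the output distance is $4\epsilon(1-\epsilon)$. The right side of (7) is only $4\epsilon/\sqrt r$, so (7) fails even to first order. The leading term of (6) with $\rho=1$ is $4\epsilon$, and it is attained.

### 4.2 The coupling factor

For $c>0$, replace each $s_{ij}$ by $cs_{ij}$ and $h(z)$ by $h(z/c)$. The network, the polynomials $p_t$, and $C$ do not change, but $\kappa$ becomes $c\kappa$. Applied to the previous example, this makes the right side of (7) an arbitrarily small multiple of $\epsilon$.

A coupling factor does belong in the bound if $C$ is defined by dividing by the gap between *product graph* eigenvalues instead of spatial ones. Then (5) holds with $C\max_t|s_{01}+s_{11}\lambda_{T,t}|$ in place of $C$, and Theorem 1 supplies this factor, maximized over the layers, whatever its size.

### 4.3 The misalignment constant

Fix a small $\theta>0$. Let $\mathbf S=\mathrm{diag}(1,2)$, $\mathbf V=\mathbf I$, and $h(\lambda)=1-\theta^2(3\lambda-5)^2$, so that $1-4\theta^2\le h\le1$ on $[1,2]$. With $u=a+b$, we have

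$$(a+b)\,h[a,b]=3\theta^2u(10-3u).$$

This decreases on $[2,4]$ and equals $24\theta^2$, $9\theta^2$, $-24\theta^2$ at $u=2,3,4$. Hence $C=12\theta^2$.

Let $\mathbf M=\epsilon\,\mathrm{diag}(1,-1)$ and let $\mathbf U$ be the rotation by $\theta$. Then $d\le\theta$ and $\delta=\mathcal O(\theta^2)$. By (8) below, the first-order change of $h(\mathbf S)$ is

$$\mathbf D=2C\epsilon\big(\cos2\theta\,\mathbf I+\tfrac38\sin2\theta\,\mathbf J\big).$$

Take $\mathbf x=(1,1)^\top/\sqrt2$, an eigenvector of $\mathbf D$. For small $\epsilon$ the relevant signals are positive, so the ReLUs act as the identity. Up to $\mathcal O(\epsilon^2)$, the output distance is at least

$$\mathbf x^\top\big(h(\mathbf S)\mathbf D+\mathbf Dh(\mathbf S)\big)\mathbf x\ge4C\epsilon(1-4\theta^2)\big(\cos2\theta+\tfrac38\sin2\theta\big)=4C\epsilon\big(1+\tfrac34\theta+\mathcal O(\theta^2)\big).$$

Even without its factor $r^{-1/2}$, the right side of (7) is $4C\epsilon(1+\mathcal O(\theta^2))$. Thus the printed $\delta$ is too small when $d$ is small.

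### 4.4 The second-order term

Let $h(\lambda)=(1-\lambda^2/4)^k$ with $k\ge1$. On $[-2,2]$ we have $0\le h\le1$ and $|\lambda h'(\lambda)|=2ky(1-y)^{k-1}\le2$, where $y=\lambda^2/4$. For $0\le a\le b\le 2$, the mean value theorem gives $\xi\in[a,b]$ with

$$(a+b)\,|h[a,b]|=|h(b)-h(a)|+2a|h'(\xi)|\le5.$$

Negative pairs follow because $h$ is even. For opposite signs, $|a+b|\le|a-b|$ gives the bound $1$. So $C=5/2$ works for every $k$.

Let $\mathbf S=\mathrm{diag}(1,0)$, $\mathbf x=(0,1)^\top$, and $\mathbf E=\epsilon\mathbf J$ with $0<\epsilon\le1$. The nominal output has norm $1$. The eigenvalues of $\hat{\mathbf S}=\mathbf S+\epsilon\mathbf J$ are nonzero and lie in $[-2,2]$, so $h(\hat{\mathbf S})\to\mathbf 0$ as $k\to\infty$. The output distance therefore tends to $1$, however small $\epsilon$ is, while the right side of (7) does not depend on $k$. A filter-dependent remainder, or a filter-dependent threshold on $\epsilon$, is unavoidable.

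## 5 Conclusion

The integral Lipschitz condition is an entrywise bound on the derivative of a filter. Using it in that form, we proved first-order stability of the GTConvAE under the spectral assumptions of [1], with a leading term free of the window length. The printed inequality of [1] does not hold in general, but it follows in the two regimes of Corollary 1.

## A Stability proof

We first bound the change of one filter and then propagate it through the layers. Constants in $\mathcal O(\epsilon^2)$ depend only on the nominal model and $C$. We write $|\mathbf A|$ for the entrywise modulus of a matrix or vector, and inequalities between such arrays are entrywise. Note that $|\mathbf A|\le\mathbf A'$ implies $\|\mathbf A\|\le\|\mathbf A'\|$, because $|\mathbf{Az}|\le\mathbf A'|\mathbf z|$.

**GTConv filter stability.**

Put $\tilde{\mathbf E}=\mathbf V^{\mathsf H}\mathbf E\mathbf V$. By (3), $\mathbf V^{\mathsf H}\hat{\mathbf S}\mathbf V=\boldsymbol\Lambda+\mathbf B$, where $B_{mn}=(\lambda_m+\lambda_n)\tilde E_{mn}$ and $\|\mathbf B\|\le2\epsilon\|\mathbf S\|$. By (1), in the orthonormal basis $\mathbf V_T\otimes\mathbf V$ the filters $\mathbf H$ and $\hat{\mathbf H}$ are block diagonal, with blocks $p_t(\boldsymbol\Lambda)$ and $p_t(\boldsymbol\Lambda+\mathbf B)$. In particular, $\|\mathbf H\|\le1$ by Definition 2.

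The part of $(\boldsymbol\Lambda+\mathbf B)^k$ that is linear in $\mathbf B$ has entries $B_{mn}\sum_{i+j=k-1}\lambda_m^i\lambda_n^j$. This sum is the divided difference of $\lambda^k$, also when $\lambda_m=\lambda_n$. Therefore

$$p_t(\boldsymbol\Lambda+\mathbf B)-p_t(\boldsymbol\Lambda)=\mathbf D+\mathcal O(\epsilon^2),\qquad D_{mn}=(\lambda_m+\lambda_n)\,p_t[\lambda_m,\lambda_n]\,\tilde E_{mn}. \tag{8}$$

By (5), $|\mathbf D|\le2C|\tilde{\mathbf E}|$, so it remains to bound the norm of $|\tilde{\mathbf E}|$. This norm is at most $\|\mathbf E\|_F\le\epsilon\sqrt N$. Also, since $|\tilde{\mathbf E}|\le|\mathbf M|+|\tilde{\mathbf E}-\mathbf M|$ and $\mathbf{EU}=\mathbf{UM}$,

$$\big\||\tilde{\mathbf E}|\big\|\le\epsilon+\|\mathbf{EV}-\mathbf{VM}\|_F=\epsilon+\|\mathbf E(\mathbf V-\mathbf U)-(\mathbf V-\mathbf U)\mathbf M\|_F\le\epsilon(1+2d\sqrt N). \tag{9}$$

The norm of a block diagonal matrix is the largest norm of a block. Taking the maximum over all filters of the network, we get

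$$\eta:=\max\|\hat{\mathbf H}-\mathbf H\|\le2C\gamma\epsilon+\mathcal O(\epsilon^2). \tag{10}$$

**GTConvAE stability.**

Let $\rho_\ell=\rho$ in the encoder and $\rho_\ell=1$ in the decoder. Put $a_0=\|\mathbf x_\diamond\|_2$ and $a_\ell=\rho_\ell F_{\ell-1}a_{\ell-1}$. We claim that, for all $\ell$ and $f$,

$$\|\mathbf x_\ell^f\|_2\le a_\ell,\qquad\|\hat{\mathbf x}_\ell^f-\mathbf x_\ell^f\|_2\le\big((1+\eta)^\ell-1\big)a_\ell. \tag{11}$$

This is clear for $\ell=0$. If it holds for $\ell-1$, then each summand $\mathbf{Hx}$ in (2) has norm at most $a_{\ell-1}$, and

$$\|\hat{\mathbf H}\hat{\mathbf x}-\mathbf{Hx}\|_2\le(1+\eta)\|\hat{\mathbf x}-\mathbf x\|_2+\eta\|\mathbf x\|_2\le\big((1+\eta)^\ell-1\big)a_{\ell-1}.$$

Summing over the input features multiplies both bounds by $F_{\ell-1}$, and applying $\mathbf P_\ell$ multiplies them by $\rho_\ell$. Applying $\sigma$ increases neither, since it is $1$-Lipschitz and fixes $0$. This proves (11).

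Finally, $a_L\le\rho^{L_e}F_{max}^{L-1}\|\mathbf x_\diamond\|_2$ because $F_0=1$. By (10) and $\gamma\le\sqrt N$, we have $(1+\eta)^L-1\le2CL\gamma\epsilon+\mathcal O(\epsilon^2)$. Thus (11) with $\ell=L$ gives (6), which proves Theorem 1. $\square$

**Proof of Corollary 1.**

For (i), apply (6) with $\rho=1$. The hypotheses give

$$\gamma+R\epsilon\le\sqrt N+\kappa r^{-L_e/2}\le\kappa r^{-L_e/2}\big(1+\delta\sqrt{NT}\big).$$

The last assertion of (i) holds because $T\ge r^{L_e}$ and $(0.65^2+1)^2-1>1$.

For (ii), apply (6) with $\rho=r^{-1/2}$, and use $\gamma\le1+2d\sqrt N$, $2d\le(d+1)^2-1$, and $\kappa,T\ge1$. $\square$
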